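\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ind}{\mathrm{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\Rs}{\bR_{\mathrm{shrink}}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Consistency Proof for Correlation-Adjusted\\
Regression Survival Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent{\it Background}\\
The correlation-adjusted regression survival (CARS) score of Welchowski,
Zuber and Schmid ranks markers by their association with a right-censored
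outcome. Its estimator uses Kaplan--Meier weights, and the available
arguments for its consistency rest on limit theorems for the Kaplan--Meier
estimator.\\[0.15cm]
{\it Methods}\\
We compare each weighted mean directly with the ordinary mean of the
uncensored sample. The difference is a sum with one term per subject.
Exchanging two censoring times shows that the terms, except the last, are
orthogonal. For a bounded function, the $r$-th term from the end is at most
a constant times $1/r$.\\[0.15cm]
{\it Results}\\
Consistency of the CARS score follows from the convergence of $\sum r^{-2}$
and the ordinary law of large numbers. Consistency of the Kaplan--Meier
estimator is neither assumed nor cited, and the censoring survivor function
need not be bounded away from zero.\\[0.15cm]
{\it Conclusions}\\
The estimated weights can be handled by an elementary argument that never
compares them with the true weights.\\[0.15cm]
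{\it Key words:} CARS score; Consistency; Exchangeability; Inverse
probability weighting; Kaplan--Meier estimator.
\end{abstract}

\section{Introduction}\label{sec1}

Studies that relate survival to many genetic markers usually begin by ranking
the markers. For an uncensored outcome, the CAR score of \citet{ZS} does this
after removing the correlations among them. \citet{WZS} carried the score
over to right-censored outcomes by inverse-probability-of-censoring (IPC)
weighting. Their main theoretical result is that the estimated score converges
to its population value.

The difficulty in this result is that the weights are estimated. Each weight
depends on the whole sample, and the least stable weights multiply the largest
log survival times. \citet{WZS} assume that the Kaplan--Meier estimator of the
censoring survivor function $G$ is consistent and then treat $G$ as known.
They evaluate the expectations of the weighted moments one at a time and apply
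the theory of estimating equations \citep{Huber}. When $G$ is bounded away
from zero, the replacement of the estimate by $G$ can be justified by uniform
consistency up to the largest observation \citep{Wang}, but that theorem then
carries the difficulty.

A second route is through laws of large numbers for Kaplan--Meier integrals.
\citet{Mauro} proved combinatorially that the expected Kaplan--Meier integral
of a nonnegative function is at most its true integral, and deduced
consistency for continuous integrands. \citet{SW93} proved a strong law by
combining a reverse supermartingale with a separate calculation that
identifies the limit; see also \citet{Gill}. \citet{Stute} extended it to
functions of covariates, which is the form needed for CARS scores.

The purpose of this paper is to give a short proof that uses none of these
results. It starts from the redistribute-to-the-right description of the
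weights, due to \citet{Efron}; for its link with IPC weighting see \citet{SD}
and \citet{SB}. Writing an IPC-weighted mean as a complete-data mean plus a
censoring martingale is also a known idea. It goes back to \citet{RR} and is
used for asymptotic expansions by \citet{BT}, and \citet{Mao} gives exact
identities of a related form for multistate models. \citet{LS} condition on
all event times to obtain discrete martingale differences for the logrank
test. Our contribution is to use an exact, discrete version of the
decomposition to prove consistency from scratch. Its coefficients have a
deterministic, square-summable bound, and it yields Mauro's inequality along
the way.

Section~\ref{sec2} defines the score and outlines the argument.
Section~\ref{sec3} states the results, and Section~\ref{sec4} discusses them.
The complete consistency proof is Appendix~\ref{appA}. Appendix~\ref{appB} is
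a supplement on almost sure convergence.

\section{Methods}\label{sec2}

\subsection{Full data and the population score}

Let $\bx=(X_1,\dots,X_d)^\top$ be the covariates, with $d$ fixed. Let
$T\in(0,\infty)$ be the survival time and $Y=\log T$. Write $\bP_{\bX}$ for
the correlation matrix of $\bx$ and $\bP_{\bX,Y}$ for the vector of
correlations between $\bx$ and $Y$. The population score is
\[
\btheta=\bP_{\bX}^{-1/2}\,\bP_{\bX,Y}.
\]
Let $C\in(0,\infty]$ be the censoring time and $G(t)=P(C>t)$. We assume:
\begin{itemize}
\item[(A1)] $Y,X_1,\dots,X_d$ have finite positive variances, and $\bP_{\bX}$
is nonsingular.
\item[(A2)] $T$ has a continuous distribution function, and $G(t)>0$ whenever
$P(T>t)>0$.
\item[(A3)] For each $j$, $C$ is independent of the pair $(X_j,T)$.
\end{itemize}
Condition (A1) is what is needed to define $\btheta$. Condition (A2) follows
from the log-normal model and the bound $G>\nu>0$ of \citet{WZS}. Condition
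(A3) is the form of independent censoring used in their covariance
calculation, where the joint density of $(T,X_j,C)$ is factorized; see also
Section~\ref{dependent}.

\subsection{Observed data and the sample score}

Let $(\bx_i,T_i,C_i)$, $i=1,\dots,n$, be i.i.d.\ copies of $(\bx,T,C)$, and
let $Y_i=\log T_i$. We observe $\bx_i$, $\tilde T_i=\min(T_i,C_i)$ and
$\Delta_i=\ind(T_i\le C_i)$.

\medskip
{\it IPC weights}: Let $e(s)$ count the observations censored at $s$, and let
$r(s)$ count those with $\tilde T_i\ge s$. Put
\[
\hat G_n(t)=\prod_{s\le t:\ e(s)>0}\Bigl(1-\frac{e(s)}{r(s)}\Bigr),
\qquad
w_i=\frac{\Delta_i}{\hat G_n(\tilde T_i)},
\]
with $w_i=0$ if $\Delta_i=0$. The weights are the same on the logarithmic time
scale. As $\tilde T_i=T_i$ whenever $w_i\ne0$, we may write $Y_i$ for
$\log\tilde T_i$ in weighted sums.

\medskip
{\it The correlation vector}: Let $\bar X_j$ and $S_j^2$ be the ordinary
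sample mean and variance (with divisor $n-1$) of $X_j$. Define
\begin{gather*}
\bar Y_w=\frac1n\sum_i w_iY_i,\qquad
S_{Y;w}^2=\frac1n\sum_i w_i(Y_i-\bar Y_w)^2,\\
S_{X_j,Y;w}=\frac1n\sum_i w_i(X_{ij}-\bar X_j)(Y_i-\bar Y_w),\qquad
\bR_{\bX,Y}=\Bigl(\frac{S_{X_j,Y;w}}{S_j\,S_{Y;w}}\Bigr)_{j=1,\dots,d}.
\end{gather*}

{\it The correlation matrix}: Let $\bR_{\bX}=(r_{jj'})$ be the sample
correlation matrix and $u_{ij}=(X_{ij}-\bar X_j)/S_j$. The shrinkage estimator
of \citet{SS} is $\Rs=\lambda\bI_d+(1-\lambda)\bR_{\bX}$, where $\lambda$ is
computed from
\[
Q=\sum_{j\ne j'}r_{jj'}^2,\qquad
V=\sum_{j\ne j'}\widehat{\Var}(r_{jj'}),\qquad
\widehat{\Var}(r_{jj'})=\frac{n}{(n-1)^3}\sum_i
\Bigl(u_{ij}u_{ij'}-\frac1n\sum_l u_{lj}u_{lj'}\Bigr)^2 .
\]
\citet{SS} use the capped value $\lambda=\min(1,V/Q)$, while \citet{WZS} write
$\lambda=V/Q$. We treat both. If $Q=0$, then $\Rs=\bI_d$ for every $\lambda$.
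The estimated CARS score is
\[
\hat\btheta=\Rs^{-1/2}\,\bR_{\bX,Y},
\]
with an arbitrary value when this expression is undefined.

\medskip
{\it Outline of the consistency proof}: For a single covariate $X=X_j$, with
sample values $X_i$, and a measurable function $f$, let
\[
W_n(f)=\frac1n\sum_{i=1}^n w_if(X_i,T_i),\qquad
U_n(f)=\frac1n\sum_{i=1}^n f(X_i,T_i).
\]
The second mean is the one we would compute without censoring. To pass from
$U_n$ to $W_n$, give every subject mass $1/n$ and visit the subjects in order
of their observed times. A censored subject shares its mass equally among
those who remain. Even if all $(X_i,T_i)$ are known, a subject censored at a
given step is a uniform draw from those at risk, so the transfer has mean
zero. With $r$ subjects at risk it moves mass at most $1/r$. These two facts
force $W_n(f)$ and $U_n(f)$ together.

\section{Results}\label{sec3}

\subsection{Consistency of CARS scores}

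\begin{theorem}
Assume {\rm(A1)--(A3)}. Let $\lambda=\min(1,V/Q)$, or let $\lambda=V/Q$ and
$\bP_{\bX}\ne\bI_d$. Then $\hat\btheta\to\btheta$ in probability as
$n\to\infty$. The convergence also holds almost surely.
\end{theorem}

The restriction $\bP_{\bX}\ne\bI_d$ for the uncapped formula is implicit in
the proof of \citet{WZS}, which divides by the limit of $Q$. The remaining
case is treated in Section~\ref{uncorrelated}. Censoring enters the theorem
only through the following statement. It is a special case of the theorem of
\citet{Stute}, and we prove it in full.

\begin{proposition}
Assume {\rm(A2)}, and let $C$ be independent of $(X,T)$. If
$\E|f(X,T)|<\infty$, then $\E|W_n(f)-U_n(f)|\to0$. Hence
$W_n(f)\to\E f(X,T)$ in probability.
\end{proposition}

\subsection{Scenario with covariate-dependent censoring}\label{dependent}

Independence of $C$ and $T$ alone cannot replace (A3). Take $d=1$, let $Y$ be
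standard normal, and let $X=\pm1$ be a fair sign independent of $Y$. Put $C=1$
if $X=-1$ and $C=\infty$ otherwise. Then $C$ is independent of $T$,
$G\ge1/2$, and $\btheta=0$. Subjects with $Y_i<0$ have weight one, and
subjects with $Y_i>0$ have positive weight only if $X_i=1$. The proposition
still applies to functions of $T$ alone, so
\[
W_n(XY)=U_n\bigl(XY\ind(Y<0)\bigr)+W_n\bigl(Y\ind(Y>0)\bigr)\to(2\pi)^{-1/2}.
\]
Also $\bar X$ and $\bar Y_w$ tend to zero, both variance estimates tend to
one, and $|W_n(X)|\le W_n(1)\to1$. Hence
$\hat\btheta\to(2\pi)^{-1/2}\ne\btheta$.

\subsection{Scenario with uncorrelated covariates}\label{uncorrelated}

The theorem covers $\bP_{\bX}=\bI_d$ with the capped $\lambda$. With the
uncapped $\lambda$, convergence in probability still holds if the covariates
have finite fourth moments and some product $(X_j-\E X_j)(X_{j'}-\E X_{j'})$,
$j\ne j'$, is not almost surely zero. This includes Gaussian covariates.
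Indeed, $V=O_P(1/n)$ and $\sqrt n\,r_{jj'}$ has a nondegenerate normal limit,
so $\lambda^2Q\le V^2/r_{jj'}^2=O_P(1/n)$. The convergence $\lambda^2Q\to0$ is
the only property of $\lambda$ used in Appendix~\ref{combination}.

\section{Summary and discussion}\label{sec4}

The consistency proof consists of a telescoping sum, an exchange of two
censoring times and a truncation. Earlier arguments must either control
$\hat G_n-G$ in the right tail or identify the limit of a supermartingale.
Comparison with the uncensored sample avoids both tasks, since the limit of
$U_n(f)$ is already known. No hazard function, continuous-time martingale,
uniform law of large numbers or estimating equation appears. The weighted
mean, variance and covariance are all covered by one proposition.

Two hypotheses of \citet{WZS} are not needed: consistency of $\hat G_n$, and a
positive lower bound for $G$. For example, log-normal censoring of log-normal
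survival times is covered. As in their result, $d$ is fixed, and we make no
claim for dimensions that grow with $n$.

\appendix

\section{Proof of consistency of CARS scores}\label{appA}

Sections~\ref{identity}--\ref{means} prove the proposition, and
Section~\ref{combination} deduces the theorem in probability. By linearity we
may assume $f\ge0$. We write $\E f$ for $\E f(X,T)$.

\subsection{Difference between the weighted and the uncensored mean}
\label{identity}

Since $T$ is continuous and independent of $C$, almost surely no survival time
equals a censoring time or another survival time. Order the subjects by
increasing $\tilde T_i$. Break ties between censoring times by independent
uniform variables, one attached to each $C_i$. Let $J_k$ be the subject in
position $k$, and put
\[
\delta_k=\Delta_{J_k},\qquad f_k=f(X_{J_k},T_{J_k}),\qquad r_k=n-k+1 .
\]
By the definition of $\hat G_n$, we have $w_{J_k}/n=\delta_ka_k$, where
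\begin{equation}\label{rec}
a_1=\frac1n,\qquad
a_{k+1}=a_k\Bigl(1+\frac{1-\delta_k}{n-k}\Bigr)\quad(k<n).
\end{equation}
This holds with ties too, because $e$ tied censorings among $r$ subjects give
$\frac{r-1}{r}\cdots\frac{r-e}{r-e+1}=1-e/r$. From \eqref{rec},
$r_{k+1}a_{k+1}=(r_k-\delta_k)a_k\le r_ka_k$, so
\begin{equation}\label{mass}
0<a_k\le 1/r_k .
\end{equation}
Let $m_k$ be the average of $f_{k+1},\dots,f_n$, with $m_n=0$. The quantity
$\sum_{l\le k}\delta_la_lf_l+a_{k+1}\sum_{l>k}f_l$ equals $U_n(f)$ at $k=0$
and $W_n(f)$ at $k=n$, where the second term is absent. Its increments,
computed from \eqref{rec}, give
\begin{equation}\label{key}
W_n(f)-U_n(f)=\sum_{k=1}^nD_k,\qquad D_k=(1-\delta_k)\,a_k\,(m_k-f_k).
\end{equation}

\subsection{Exchange of two censoring times}\label{exchange}

Let $\F_k$ be generated by all the pairs $(X_i,T_i)$, the labels
$J_1,\dots,J_{k-1}$ and the indicators $\delta_1,\dots,\delta_k$. Then $a_k$
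and $D_1,\dots,D_{k-1}$ are $\F_k$-measurable. We claim that, \emph{given
$\F_k$ and on $\{\delta_k=0\}$, the label $J_k$ is uniform on the $r_k$
remaining labels}.

Condition on all the pairs $(X_i,T_i)$. The censoring times are still i.i.d.,
so exchanging $C_i$ and $C_{i'}$, with their tie-breakers, preserves their
law. Suppose that $i$ is censored in position $k$ and that $i'$ comes later.
Then $C_i$ precedes each of $T_i$, $T_{i'}$ and $C_{i'}$. After the exchange,
therefore, $i'$ is censored in position $k$, subject $i$ comes later, and the
first $k-1$ positions are unchanged. The same holds with $i$ and $i'$
reversed. Thus, for any given labels and indicators in the first $k-1$
positions, the events $\{J_k=i,\delta_k=0\}$ and $\{J_k=i',\delta_k=0\}$ have
equal probability. This proves the claim.

For $k<n$ and on $\{\delta_k=0\}$, both $f_k$ and $m_k$ therefore have
conditional expectation equal to the average of $f$ over the $r_k$ remaining
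subjects. The $D_k$ are integrable by \eqref{mass}, so
\begin{equation}\label{fair}
\E(D_k\mid\F_k)=0\qquad(k<n).
\end{equation}
Since $D_n\le0$, taking expectations in \eqref{key} gives the inequality of
\citet{Mauro}:
\begin{equation}\label{mauro}
\E\,W_n(f)\le\E f\qquad\text{for every integrable }f\ge0.
\end{equation}

\subsection{Consistency of IPC weighted means}\label{means}

Fix $K>0$ and $\tau$ with $P(T>\tau)>0$, and let
$g(x,t)=\min\{f(x,t),K\}\,\ind(t\le\tau)$. The number $N_n$ of subjects with
$\tilde T_i>\tau$ is binomial with success probability $P(T>\tau)G(\tau)>0$.
Hence $P(N_n<r)\to0$ for each fixed $r$.

Apply \eqref{key} to $g$. If $r_k\le N_n$, all subjects in positions
$k,\dots,n$ have $T_i>\tau$, and so $D_k=0$. Otherwise $|D_k|\le K/r_k$ by
\eqref{mass}. By \eqref{fair}, the terms $D_1,\dots,D_{n-1}$ are orthogonal.
Separating the last term by $(x+y)^2\le2x^2+2y^2$, we obtain
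\[
\E\{W_n(g)-U_n(g)\}^2\le2\sum_{k=1}^n\E D_k^2
\le2K^2\sum_{r=1}^\infty\frac{P(N_n<r)}{r^2}\longrightarrow0
\]
by dominated convergence. Inequality \eqref{mauro}, applied to $f-g\ge0$, now
gives
\[
\limsup_{n\to\infty}\E|W_n(f)-U_n(f)|\le2\,\E(f-g).
\]
Let $K\to\infty$, and let $\tau$ increase to the right endpoint of the
distribution of $T$. As $T$ has no atom there, the right-hand side tends to
zero. Finally, $U_n(f)\to\E f$ by the law of large numbers. This proves the
proposition. \qed

\subsection{Combination of the results}\label{combination}

By (A1)--(A3), the proposition applies to $1$, $X_j$, $Y$, $Y^2$ and $X_jY$.
Thus, in probability, $\bar Y_w=W_n(Y)\to\E Y$ and
\begin{align*}
S_{Y;w}^2&=W_n(Y^2)-2\bar Y_w^2+\bar Y_w^2\,W_n(1)\to\Var(Y),\\
S_{X_j,Y;w}&=W_n(X_jY)-\bar X_j\bar Y_w-\bar Y_wW_n(X_j)
+\bar X_j\bar Y_wW_n(1)\to\Cov(X_j,Y).
\end{align*}
The law of large numbers gives $S_j^2\to\Var(X_j)$ and
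$\bR_{\bX}\to\bP_{\bX}$ almost surely. Hence $\bR_{\bX,Y}\to\bP_{\bX,Y}$ in
probability.

It remains to show that shrinkage has no effect in the limit. A finite second
moment implies $\max_{i\le n}X_{ij}^2/n\to0$ almost surely. Since
$\sum_iu_{ij'}^2=n-1$,
\[
\widehat{\Var}(r_{jj'})\le\frac{n}{(n-1)^3}\sum_iu_{ij}^2u_{ij'}^2
\le\frac{n}{(n-1)^2}\max_{i\le n}u_{ij}^2\to0 ,
\]
so $V\to0$ almost surely. In the Frobenius norm,
$\|\Rs-\bR_{\bX}\|^2=\lambda^2Q$. For the capped $\lambda$ this is at most
$\lambda Q\le V$. For the uncapped $\lambda$ it equals $V^2/Q$, and $Q$ has a
positive limit when $\bP_{\bX}\ne\bI_d$. In both cases $\Rs\to\bP_{\bX}$
almost surely. The inverse square root is continuous at the positive definite
matrix $\bP_{\bX}$, and therefore $\hat\btheta\to\btheta$ in probability. \qed

\section{Additional result: almost sure convergence}\label{appB}

This supplement is not needed for consistency in probability. It uses the
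reverse supermartingale idea of \citet{SW93}. For deletion arguments of this
kind, see \citet{Gill} and \citet{SW94}.

Fix an integrable $f\ge0$. Let $W(S)$ be the weighted mean computed from the
subsample $S$ alone, with $W(\emptyset)=0$. Suppose that $S$ has $n$ members,
that its earliest member has indicator $\delta$ and value $f_1$, and that $S'$
consists of the others. By \eqref{rec},
\begin{equation}\label{first}
nW(S)=\delta f_1+(n-\delta)W(S').
\end{equation}
We claim that $\sum_{i\in S}W(S\setminus\{i\})\le nW(S)$. This is clear for
$n=1$. For $n\ge2$, apply \eqref{first} to each $S\setminus\{i\}$ with
$i\in S'$, and use induction:
\begin{align*}
\sum_{i\in S}W(S\setminus\{i\})
&=W(S')+\delta f_1+\frac{n-1-\delta}{n-1}\sum_{i\in S'}W(S'\setminus\{i\})\\
&\le\delta f_1+(n-\delta)W(S')=nW(S).
\end{align*}

Let $\mathcal E_n$ be the $\sigma$-field of events that are invariant under
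permutations of the first $n$ triples of the infinite sample. These
$\sigma$-fields decrease, and $W_n(f)$ is $\mathcal E_n$-measurable. By
symmetry, the claim says that $\E\{W_{n-1}(f)\mid\mathcal E_n\}\le W_n(f)$.
So $W_n(f)$ is a nonnegative reverse supermartingale, and its expectations are
bounded by \eqref{mauro}. Doob's convergence theorem states that such a
sequence converges almost surely, and by the proposition the limit is $\E f$.
By linearity this holds for every integrable $f$. Every limit in
Appendix~\ref{combination} is then an almost sure limit, which completes the
proof of the theorem. \qed

\end{document}
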